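# Minimal Motzkin decompositions of type T under rotations of the conic component

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subset\mathbb R^n$, $n\ge3$, be a nonempty compact convex set and let $D\neq\{0\}$ be a pointed closed convex cone. We determine all pairs $(K,D)$ such that, for every rotation $g$, the set $K+gD$ has a smallest compact component among its truncations. When $K$ and $D$ both have dimension at least two, this happens if and only if $K$ is an $n$-dimensional Euclidean ball and $D$ is a circular cone. No regularity of $K$ or $D$ is assumed. When $K$ is a smooth, strictly convex body and $\dim D\ge2$, we also determine when the property persists under small rotations. As an application, a smooth convex body whose isophotes for one fixed acute angle are all hyperplanar is a ball. This is the counterpart for oblique angles of Blaschke's theorem on shadow boundaries.

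*Key words:* Motzkin decomposition, truncation, circular cone, characterization of balls, isophote

## 1 Introduction

A set $F\subset\mathbb R^n$ is *Motzkin decomposable* if $F=K+D$ for a nonempty compact convex set $K$, called a *compact component* of $F$, and a closed convex cone $D$. A *truncation* of $F$ is its intersection with a closed halfspace. Goberna, Iusem, Martínez-Legaz and Todorov [5] proved that, when $D$ is pointed, some compact component of $F$ is a truncation. They call such components *of type T*, and the smallest of them, if there is one, the *MT-minimal component*. They also showed [5, Theorem 1 and Corollary 34] that
$$Q(F):=\operatorname{cl}\operatorname{conv}\operatorname{extr}F$$
is the smallest of all compact components, and that the MT-minimal component exists exactly when $Q(F)$ is a truncation of $F$. Later work on Motzkin decomposable sets includes [4] and [8].

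In the plane the MT-minimal component always exists. In $\mathbb R^3$, it exists for the sum of a ball and an ice-cream cone, but not when the ball is replaced by a vertical disk [5, Examples 36 and 35]. The first of these two sums keeps the property however the cone is turned. This suggests two questions.

i) For which pairs $(K,D)$ does $K+gD$ have an MT-minimal component for every rotation $g$?

ii) When does the existence of an MT-minimal component of $K+D$ survive all small rotations of $D$?

We answer the first question completely. For $n\ge3$ and a pointed cone $D\ne\{0\}$, the pairs are the following (Theorem 17):

- a point or a segment, with any cone;
- a planar set or an ellipsoid, with a halfline;
- an $n$-dimensional Euclidean ball, with a circular cone.

We answer the second question for smooth, strictly convex bodies $K$ and $\dim D\geq2$. The cone must be circular, and $\operatorname{bd}K$ must be spherical near the set from which the boundary halflines of $K+D$ emanate (Theorem 18).

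The closest earlier results concern shadow boundaries. When $D$ is a halfline, question i) reduces to Blaschke's characterization of ellipsoids [1], in the form due to Marchaud [7]; see Soltan [12] for higher dimensions and unbounded sets. We use this theorem and claim no novelty for that case. It has been extended to point light sources by Marchaud, by Burton [3] and recently, under differentiability assumptions, by Zawalski [13], who also surveys its local versions. In these results, the tangent hyperplanes along each hyperplanar set pass through a common point, possibly at infinity. For $\dim D\geq 2$ they only envelop $K+gD$, and the problem is not affinely invariant. When $D$ is circular, the contact sets are the *isophotes* of illumination geometry (see, e.g., [2]). We have not found the resulting characterization of balls (Corollary 19) in the literature.

Section 2 translates the existence of an MT-minimal component into a sign condition on the faces of $K$. Section 3 proves a local rigidity theorem on a part of $\operatorname{bd}K$ where the Gauss map is a homeomorphism. Section 4 shows that such a part exists under the hypothesis of question i), when $K$ and $D$ have dimension at least two. Section 5 contains the main results and two examples.

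Throughout, $n\ge3$, $K$ is nonempty, compact and convex, and $D\ne\{0\}$ is a pointed closed convex cone. A *convex body* is a compact convex set with nonempty interior. A cone is *circular* if it equals $\{v:\langle c,v\rangle\ge\|v\|\cos\alpha\}$ for some $c\in S^{n-1}$ and $0<\alpha<\pi/2$.

We write $h$ for the support function of $K$, and $X(u)$ for the set of maximizers of $\langle u,\cdot\rangle$ on a set $X$. A unit vector $u$ is a *normal* at $y$ if $y\in K(u)$. This relation between $u$ and $y$ is closed. A boundary point is *smooth* if it has only one normal, and a convex body is smooth if all its boundary points are. Standard facts on convex sets can be found in [9] and [11].

We put
$$N:=\{u:\langle u,d\rangle\le0\ \ \forall d\in D\},\qquad \Omega:=S^{n-1}\cap\operatorname{int}N,\qquad \Gamma:=S^{n-1}\cap\operatorname{bd}N .$$
The set $\Gamma$ is homeomorphic to $S^{n-2}$, and it is the common boundary of $\Omega$ and $S^{n-1}\setminus N$. We call $\gamma\in\Gamma$ *smooth* if $N$ has a unique inner unit normal $\nu_\gamma$ at $\gamma$, that is, if $D\cap\gamma^\perp$ is a halfline. Smooth points are dense in $\Gamma$. A sequence tending to a smooth point $\gamma$ with limit direction $t$ lies eventually in $\operatorname{int}N$ if $\langle t,\nu_\gamma\rangle>0$, and eventually outside $N$ if $\langle t,\nu_\gamma\rangle<0$.

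For $g\in SO(n)$ we write $F_g:=K+gD$ and $Q_g:=Q(F_g)$. We call $g$ *admissible* if $F_g$ has an MT-minimal component, that is, if $Q_g$ is a truncation of $F_g$.

## 2 Truncations and separators

We first describe $Q_g$ in terms of the faces of $K$.

**Lemma 1** *For every $g\in SO(n)$, $\ Q_g=\operatorname{cl}\operatorname{conv}\bigcup_{u\in g\Omega}K(u)$.*

**Proof:** The face $F_g(u)$ is empty if $u\notin gN$, and equals $K(u)+(gD\cap u^\perp)$ otherwise. So it is unbounded for $u\in g\Gamma$, and equals $K(u)$ for $u\in g\Omega$. Compact faces of $F_g$ lie in $Q_g$, which gives one inclusion. The other follows because the exposed points of $F_g$ are dense in $\operatorname{extr}F_g$ [9, Theorem 18.6]. □

A *separator* at $g$ is an affine function $\ell=\langle a,\cdot\rangle-\beta$, with $a\in S^{n-1}\cap gN$, such that
$$\ell\ge0\ \text{ on }K(u)\ \text{ for }u\in g\Omega,\qquad \ell\le0\ \text{ on }K(u)\ \text{ for }u\notin gN .$$
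By Lemma 1, every separator at $g$ is nonnegative on $Q_g$.

**Lemma 2** *The following statements hold:*

*(i) If $g$ is admissible, there is a separator at $g$ with $a\in g\Omega$ and $Q_g=F_g\cap\{\ell\ge0\}$. If moreover $\dim Q_g<\dim F_g$, then $Q_g=K(a)$.*

*(ii) If $g_k\to g$ and $\ell_k$ is a separator at $g_k$, then a subsequence of $(\ell_k)$ converges to a separator at $g$.*

*(iii) If $u\in g\Gamma$ and $K(u)=\{y\}$, then every separator at $g$ vanishes at $y$.*

*(iv) If $K$ is a convex body and a separator at $g$ has $a\in g\Gamma$, then $\ell\le0$ on $K$.*

*(v) If a separator at $g$ satisfies $\ell\le0$ on $K$, then $Q_g\subset K\cap\{\ell=0\}=K(a)$.*

**Proof:** (i) Write $Q_g=F_g\cap\{\ell\ge0\}$ with $\|a\|=1$. Compactness gives $\langle a,d\rangle<0$ for all $d\in gD\setminus\{0\}$, so $a\in g\Omega$. Lemma 1 gives the first sign condition. Suppose that $y\in K(u)$ and $\ell(y)>0$. Since $Q_g\subset K\subset F_g$, the sets $K$ and $F_g$ coincide near $y$. Hence $y\in F_g(u)$ and $u\in gN$, which is the second sign condition. Finally, if $\dim Q_g<\dim F_g$, then $\ell\le0$ on $F_g$, so $Q_g=F_g(a)=K(a)$.

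(ii) Each $\ell_k$ has a zero in $K$, so the sequence is bounded. The conditions $u\in g\Omega$ and $u\notin gN$ are open in $g$, so the sign conditions pass to the limit.

(iii) Approximate $u$ from $g\Omega$ and from the complement of $gN$.

(iv) Take $d\in gD\setminus\{0\}$ orthogonal to $a$. Suppose that $\ell(y)>0$ for some $y\in\operatorname{int}K$. The halfline $y+\mathbb R_+d$ leaves $K$ at a point $z$ with $\ell(z)>0$. Any normal $u$ at $z$ satisfies $\langle u,d\rangle>0$, so $u\notin gN$, a contradiction.

(v) This holds because $\ell\ge0$ on the nonempty set $Q_g\subset K$. □

We call $\bigcup_{u\in g\Gamma}K(u)$ the *rim* at $g$.

**Lemma 3** *Let $K$ be a smooth convex body. If the rim at $g$ lies in a hyperplane, then $g$ is admissible. The converse holds if $K$ is also strictly convex.*

**Proof:** The converse follows from Lemma 2(i) and (iii).

Let the rim lie in $H=\{\ell=0\}$. Since the rim has more than one normal, $H$ does not support $K$. Thus $\operatorname{bd}K\setminus H$ is dense in $\operatorname{bd}K$ and has two components. Let $X^+$ and $X^-$ consist of the boundary points whose normal lies in $g\Omega$ and outside $gN$, respectively. These sets are nonempty, disjoint and open in $\operatorname{bd}K$, and they cover $\operatorname{bd}K\setminus H$. For a suitable sign of $\ell$ we therefore have $\operatorname{bd}K\cap\{\pm\ell>0\}\subset X^\pm$. By Lemma 1, $Q_g=K\cap\{\ell\ge0\}$.

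Suppose that $z\in F_g\setminus K$ and $\ell(z)\ge0$. A segment from a point of $\operatorname{int}K\cap\{\ell>0\}$ to $z$ meets $X^+$ at an interior point of $F_g$. This is impossible, because $X^+\subset\operatorname{bd}F_g$. Hence $Q_g=F_g\cap\{\ell\ge0\}$. □

## 3 Local rigidity

Let $K$ be a convex body. A unit vector $u$ is a *regular direction* if $K(u)$ consists of a single point $x(u)$, and this point is smooth. On an open set of regular directions, $x=\nabla h$ is a homeomorphism onto an open subset of $\operatorname{bd}K$. In this section we assume:

**(H)** $\dim D\ge2$, $U\subset S^{n-1}$ is an open set of regular directions, $O\subset SO(n)$ is an open set of admissible rotations, and $O\gamma\cap U\ne\emptyset$ for every $\gamma\in\Gamma$.

We put
$$W:=U\cap O\Gamma,\qquad O(\gamma,u):=\{g\in O:g\gamma=u\}.$$
The set $W$ is open. Discarding the other rotations, we may assume that $g\Gamma$ meets $U$ for every $g\in O$. For each $u\in W$, the open set $O^{-1}u$ meets $\Gamma$, so $O(\gamma,u)\neq\emptyset$ for some smooth $\gamma$.

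We first show that (H) forces enough differentiability, and then compute.

**Lemma 4** *Each $g\in O$ has a unique separator $\ell_g=\langle a_g,\cdot\rangle-\beta_g$. It depends continuously on $g$, and $a_g\in g\Omega$. For $u\in U$,*
$$\ell_g(x(u))>0,\ =0,\ <0\quad\text{according as}\quad u\in g\Omega,\ \ u\in g\Gamma,\ \ u\notin gN. \tag{1}$$
*If $V\subset U$ is open and meets $g\Gamma$, then $x(V\cap g\Gamma)$ affinely spans $\{\ell_g=0\}$.*

**Proof:** Let $\ell$ be a separator at $g$ and let $H=\{\ell=0\}$. By Lemma 2(iii), $H$ contains the infinite set $x(U\cap g\Gamma)$. A hyperplane supporting $K$ at a point of $x(U)$ meets $K$ only there, so $H$ meets $\operatorname{int}K$. By Lemma 2(iv), $a\in g\Omega$. Moreover, $\ell$ takes both signs on $\operatorname{bd}K$ near each point of $H\cap\operatorname{bd}K$, which gives (1).

Consequently, $x(V\cap g\Gamma)$ is a nonempty open subset of the $(n-2)$-manifold $H\cap\operatorname{bd}K$. If it lay in an $(n-2)$-flat, it would be open in that flat and would contain a segment. But it consists of exposed points, so it spans $H$. Together with (1), this gives uniqueness. Continuity then follows from Lemma 2(ii). □

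In particular, suppose that $\gamma_1,\dots,\gamma_n\in\Gamma\cap g_0^{-1}U$ and that the points $x(g_0\gamma_j)$ are affinely independent. Then, for $g$ near $g_0\in O$,
$$\ell_g\ \text{ is a }C^\infty\text{ function of }\ x(g\gamma_1),\dots,x(g\gamma_n). \tag{2}$$

**Lemma 5** *Let $\gamma$ be smooth, $u\in U$ and $O(\gamma,u)\ne\emptyset$. Then $u$ and the vectors $a_g$, $g\in O(\gamma,u)$, span $\mathbb R^n$.*

**Proof:** Suppose that a unit vector $e$ is orthogonal to all of them. Fix $g\in O(\gamma,u)$ and let $\nu=g\nu_\gamma$. Since $\langle a_g,\nu\rangle>0$, we have $e\ne\pm\nu$. So there is a unit vector $t\perp u,\nu$ with $\langle t,e\rangle>0$.

Take $u_k\in g\Gamma$ tending to $u$ with limit direction $t$. For large $k$ we have $\langle u_k,e\rangle>0$. Hence the halfline $x(u_k)-\mathbb R_+e$ enters $\operatorname{int}K$, and it leaves $K$ at a point $z_k$. The line $x(u)+\mathbb Re$ meets $K$ only at $x(u)$, so $z_k\to x(u)$. Thus $z_k=x(v_k)$ with $v_k\to u$ and $\langle v_k,e\rangle<0$. Passing to a subsequence, $(v_k)$ has a limit direction $\tilde t$, and $\tilde t\neq t$ because $\langle \tilde t,e\rangle\le0$.

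For every $\tilde g\in O(\gamma,u)$ we have
$$\ell_{\tilde g}(x(v_k))=\ell_{\tilde g}(x(u_k)). \tag{3}$$
Taking $\tilde g=g$ and using (1), we get $v_k\in g\Gamma$, so $\tilde t\perp\nu$. Now choose $\tilde g\in O(\gamma,u)$ such that $\tilde g\nu_\gamma$ is a positive multiple of $\nu+\varepsilon(t-\tilde t)$, with $\varepsilon>0$ small. For large $k$ we then have $u_k\in\tilde g\Omega$ and $v_k\notin\tilde gN$. This contradicts (1) and (3). □

The next proof follows a method from the regularity theory of functional equations; see Járai [6]. Given $u_0\in S^{n-1}$, we denote by $R(u)$ a rotation depending smoothly on $u$ near $u_0$, with $R(u)u_0=u$ and $R(u_0)=I$.

**Lemma 6** *The map $x$ is of class $C^1$ on $W$.*

**Proof:** Let *small* mean either "null" throughout or "meagre" throughout. We claim that, given a small set $Z\subset S^{n-1}$ and $u_0\in W$, there are $w_1,\dots,w_m\in W\setminus Z$ and a $C^\infty$ map $\Psi$ such that
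$$x(u)=\Psi\big(u,h(u),x(R(u)w_1),\dots,x(R(u)w_m)\big)\quad\text{for $u$ near }u_0. \tag{4}$$

Choose a smooth $\gamma$ with $O(\gamma,u_0)\ne\emptyset$. Let $S_\rho$ be the set of unit vectors at spherical distance $\rho$ from $u_0$. Call $\rho\in\,]0,\pi[$ *good* if $Z\cap S_\rho$ is small in $S_\rho$. By the theorem of Fubini or that of Kuratowski and Ulam, good numbers are dense.

Near $\gamma$, the distance to $\gamma$ is not constant on any nonempty open subset of $\Gamma$. Indeed, at points of $\Gamma$ near $\gamma$, the radial direction is almost orthogonal to $\nu_\gamma$, while all inner normals of $N$ are close to $\nu_\gamma$. Hence the points at a good distance from $\gamma$ are dense in a neighbourhood of $\gamma$ in $\Gamma$.

By Lemma 5, there are $g_1,\dots,g_{n-1}\in O(\gamma,u_0)$ such that $u_0,a_{g_1},\dots,a_{g_{n-1}}$ is a basis. By Lemma 4, for each $i$ there are $\gamma_{i1},\dots,\gamma_{in}\in\Gamma\cap g_i^{-1}U$, at good distances $\rho_{ij}$ from $\gamma$, such that the points $x(g_i\gamma_{ij})$ are affinely independent. These conditions are open in $g_i$. The map $g\mapsto g\gamma_{ij}$ is a submersion from $O(\gamma,u_0)$ to $S_{\rho_{ij}}$, so the preimage of $Z$ is small. After perturbing the $g_i$, we may therefore assume that all $g_i\gamma_{ij}$ lie outside $Z$.

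For $u$ near $u_0$, the point $x(u)$ is the unique solution $y$ of the linear system
$$\langle u,y\rangle=h(u),\qquad \ell_{R(u)g_i}(y)=0\quad(i=1,\dots,n-1).$$
Together with (2), this proves (4), with the points $g_i\gamma_{ij}$ as $w_1,\dots,w_m$.

The function $h$ is $C^1$ on $U$. By Alexandrov's theorem, in the form stating that the gradient of a convex function is differentiable almost everywhere [10, Chapter 13], $x$ is differentiable on $W$ outside a null set $Z$. Then (4) shows that $x$ is differentiable at every point of $W$. Its derivative is of the first Baire class, so it is continuous outside a meagre set $Z$. Differentiating the identity (4) for this second $Z$, we see that the derivative is continuous at every point of $W$. □

The following lemma is a weak form of the classical Codazzi argument for umbilical hypersurfaces.

**Lemma 7** *Let $f$ be a $C^2$ function on an open subset of $\mathbb R^{n-1}$ whose Hessian is $\varphi M$, where $\varphi$ is a continuous function and $M$ is a positive definite matrix function of class $C^m$, $m\ge1$. Then $\varphi$ is of class $C^m$. If $M$ is itself a Hessian, then $\varphi$ is locally constant.*

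**Proof:** We have $\partial_i(\varphi M_{jk})=\partial_j(\varphi M_{ik})$ as distributions of order at most one. Multiplying by the entries $M^{jk}$ of $M^{-1}$, which are $C^1$, and summing, we get
$$(n-2)\,\partial_i\varphi=\varphi\sum_{j,k}M^{jk}(\partial_jM_{ik}-\partial_iM_{jk}).$$
So $\varphi$ is $C^1$, and by induction $C^m$. If $M$ is a Hessian, the right-hand side vanishes. □

For $u\in W$, let $A=A_u$ be the derivative of $x$ at $u$. It is a positive semidefinite symmetric operator on $u^\perp$. Let $W_0$ be the open set of those $u\in W$ for which $A_u$ is invertible. Since $x$ maps nonempty open sets onto sets of positive area, $W_0$ is dense in $W$.

Let $u\in W_0$, let $\gamma$ be smooth and let $g\in O(\gamma,u)$. Denote by $a_g^u$ the projection of $a_g$ onto $u^\perp$, which is nonzero because $\langle a_g,g\nu_\gamma\rangle>0$. The function $\ell_g\circ x$ vanishes on $g\Gamma$ and has gradient $A_ua_g^u$ at $u$. Therefore
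$$A_ua_g^u\ \text{ is a nonzero multiple of }\ g\nu_\gamma. \tag{5}$$

**Lemma 8** *The map $x$ is $C^\infty$ on $W_0$, and $\Gamma$ is a $C^\infty$ hypersurface of $S^{n-1}$.*

**Proof:** Assume that $x$ is $C^m$ on $W_0$, with $m\ge1$. By Lemma 4 and (2), $g\mapsto\ell_g$ is $C^m$ near every $g\in O$ such that $g\Gamma$ meets $W_0$.

Fix $u_0\in W_0$ and a smooth $\gamma$ with $O(\gamma,u_0)\ne\emptyset$. Choose $g_1,\dots,g_n\in O(\gamma,u_0)$ such that any $n-1$ of the vectors $g_i\nu_\gamma$ form a basis of $u_0^\perp$. For $u$ near $u_0$, put $\nu_i=R(u)g_i\nu_\gamma$ and $b_i=a^u_{R(u)g_i}$. By (5), $A_ub_i$ is a nonzero multiple of $\nu_i$. Write $b_n=\sum_{i<n}\lambda_ib_i$ and $\nu_n=\sum_{i<n}\mu_i\nu_i$. All the coefficients are nonzero, and $A_u$ is a multiple of the operator defined by $b_i\mapsto(\mu_i/\lambda_i)\nu_i$, $i<n$. Hence $A_u/\operatorname{tr}A_u$ is a $C^m$ function of $u$.

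Lemma 7 now applies to $f(y)=h(u_0+y)$, $y\in u_0^\perp$, and shows that $f$ is $C^{m+2}$ near $0$. So $x$ is $C^{m+1}$ on $W_0$, and the first statement follows by induction.

Given any $\gamma\in\Gamma$, (H) and the density of $W_0$ provide $g\in O$ with $g\gamma\in W_0$. By (1), near $u=g\gamma$ the set $g\Gamma$ is the zero set of the $C^\infty$ function $\ell_g\circ x$. Its gradient $A_ua_g^u$ is nonzero, since $a_g\in g\Omega$ excludes $a_g=\pm u$. □

Let $\mathrm{II}_\gamma$ denote the second fundamental form of $\Gamma$ in $S^{n-1}$ at $\gamma$, with respect to $\nu_\gamma$. The idea of the next proof is to compare two copies of $\Gamma$ that touch at $u$ from opposite sides.

**Lemma 9** *If $\mathrm{II}_\gamma\ne0$, then $A_u$ is a multiple of the identity for all $u\in W_0\cap O\gamma$.*

**Proof:** Let $\nabla$ be the connection of the sphere, and put
$$C(v,w)=(\nabla_vA)w,\qquad C(v,w,z)=\langle C(v,w),z\rangle .$$
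This trilinear form is symmetric, being the restriction of the third derivative of $h$ to $u^\perp$.

Fix $u\in W_0\cap O\gamma$ and $g\in O(\gamma,u)$. Put $\nu=g\nu_\gamma$ and $b=A^{-1}\nu$. By (5), $a_g$ is a nonzero multiple of $b+\mu u$ for some $\mu\in\mathbb R$. Consider a unit speed geodesic of $g\Gamma$ through $u$, with velocity $t$. Then $\nabla_tt=\kappa\nu$, where $\kappa=\mathrm{II}_\gamma(g^{-1}t,g^{-1}t)$ at $u$. Along this curve,
$$\dot x=At,\qquad \ddot x=C(t,t)+\kappa A\nu-\langle At,t\rangle u .$$
All derivatives of $x$ along the curve are orthogonal to $a_g$. In particular, at $u$,
$$C(t,t,b)+\kappa=\mu\langle At,t\rangle. \tag{6}$$

The set $O(\gamma,u)$ is a nonempty open subset of the connected analytic manifold $\Phi=\{g\in SO(n):g\gamma=u\}$. So a polynomial identity in $g$ that holds on $O(\gamma,u)$ holds on all of $\Phi$.

*Case $n\ge4$.* On $T=\{u,\nu\}^\perp$, put $P_g(t)=\mathrm{II}_\gamma(g^{-1}t,g^{-1}t)$. By (6), the quadratic form $C(t,t,b)+P_g(t)$ is a multiple of $\langle At,t\rangle$ on $T$. After pulling both forms back by $g$, this is the vanishing of some $2\times2$ minors, which are polynomials in $g$. Hence it holds for every $g\in\Phi$.

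Let $\sigma\in SO(n)$ reverse $\nu_\gamma$ and one principal direction of $\mathrm{II}_\gamma$, and fix the orthogonal complement of these two vectors. Replacing $g$ by $g\sigma$ preserves $T$ and $P_g$, and changes the sign of $b$. Adding the two relations, we find that $P_g$ is a nonzero multiple of $\langle At,t\rangle$ on $T$.

Next replace $g$ by $g\tau$, where $\tau\in SO(n)$ fixes $\gamma$ and $\nu_\gamma$. The forms $P_{g\tau}$ and $P_g$ are multiples of the same definite form and have the same trace, so they coincide. As $\dim T\ge2$, the form $P_g$ is a multiple of $\|t\|^2$. Thus $\langle At,t\rangle$ is constant on the unit vectors of every hyperplane $T$ of $u^\perp$. Any two vectors of $u^\perp$ lie in such a hyperplane, so $A$ is a multiple of the identity.

*Case $n=3$.* Put $p=\langle At,t\rangle$ and $q=\langle At,\nu\rangle$. Using $\nabla_t\nu=-\kappa t$ and $\dot p=C(t,t,t)+2\kappa q$, we obtain
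$$\dddot x=(\nabla_tC)(t,t)+3\kappa C(t,\nu)+\dot\kappa A\nu-\kappa^2At-pt-\big(2C(t,t,t)+3\kappa q\big)u .$$
Take the scalar product with $b+\mu u$ and eliminate $\mu$ by (6). This gives
$$p\Big[(\nabla_tC)(t,t,b)+3\kappa C(t,\nu,b)+\dot\kappa-p\langle t,b\rangle\Big]=\big(C(t,t,b)+\kappa\big)\big(2C(t,t,t)+3\kappa q\big). \tag{7}$$

Once $\Gamma$ is oriented, $\kappa\neq0$ and $\dot\kappa$ depend only on $\gamma$. So (7) is a polynomial identity in $g$, and it holds on $\Phi$. We may therefore replace $(t,\nu,b)$ by $(-t,-\nu,-b)$, which leaves $p$ and $q$ unchanged. Subtracting the two identities and dividing by $2\kappa$, we get
$$3\,C(t,p\nu-qt,b)=2\,C(t,t,t).$$

With $\Delta=\det A$ we have $p\nu-qt=\Delta b$. The vectors $e_1=t/\sqrt p$ and $e_2=b\sqrt{\Delta/p}$ are orthonormal for $\langle A\cdot,\cdot\rangle$, and the last identity becomes
$$3\,C(e_1,e_2,e_2)=2\,C(e_1,e_1,e_1).$$
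Since $t$ is an arbitrary unit vector, this holds for all such orthonormal pairs. Rotate one pair through an angle $\theta$ in this scalar product, and let $\psi(\theta)=C(e_1,e_1,e_1)$. Then
$$\psi''=6\,C(e_1,e_2,e_2)-3\psi=\psi .$$
As $\psi$ is periodic, it vanishes, and so $C=0$ at $u$.

Thus $A$ is parallel on the open set $W_0\cap O\gamma$. It then commutes with the curvature operator of $S^2$, which is a rotation through a right angle. Being symmetric, $A$ is a multiple of the identity. □

**Theorem 10** *Under (H), the cone $D$ is circular, and on each component of $W$ we have $x(u)=z+ru$ for some $z\in\mathbb R^n$ and $r>0$.*

**Proof:** We first note a consequence of Lemma 7, applied with $M$ equal to the Hessian of $y\mapsto\|u_0+y\|$. If $A_u=r(u)I$ on a connected open subset of $W$, then $r$ is constant there, so $x(u)=z+ru$. Moreover, $r>0$ because $x$ is injective.

If $\mathrm{II}$ vanished identically, $\Gamma$ would be a great sphere and $D$ a halfline. So the open set $\Gamma_0=\{\gamma:\mathrm{II}_\gamma\ne0\}$ is nonempty. Let $\gamma\in\Gamma_0$, and take $g\in O$ with $g\gamma\in W_0$. By Lemma 9, $x(u)=z+ru$ near $g\gamma$. By (1), $g\Gamma$ coincides near $g\gamma$ with a hyperplane section of $S^{n-1}$.

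Hence $\|\mathrm{II}\|$ is a positive constant on each component of $\Gamma_0$, so each component is closed in $\Gamma$. Since $\Gamma$ is connected and compact, $\Gamma_0=\Gamma$, and $\Gamma$ is a round sphere that is not a great sphere. Thus $N$ and $D$ are circular.

Lemma 9 now applies to every $\gamma$. So $A_u$ is a multiple of the identity on $W_0$, and by continuity on $W$. The first paragraph completes the proof. □

## 4 Existence of regular directions

In this section we assume that $\dim K\ge2$, that $\dim D\ge2$, and that every rotation is admissible. Our aim is to show that Theorem 10 applies.

Fix a smooth point $\gamma\in\Gamma$. We say that $g$ is *adapted* to an orthonormal pair $(u,\nu)$ if $g\gamma=u$ and $g\nu_\gamma=\nu$. Adapted rotations exist because $n\ge3$, and they satisfy
$$\langle a,\nu\rangle>0\quad\text{for all }a\in g\Omega. \tag{8}$$

Let $g$ be adapted to $(u,\nu)$, let $G=K(u)$ and let $v\perp u$. As $\varepsilon\downarrow0$, the limit points of $K(u+\varepsilon v)$ lie in $G(v)$. Hence:

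(A) if $\langle v,\nu\rangle\ge0$, then $Q_g$ meets $G(v)$;

(B) if $\langle v,\nu\rangle<0$, then every separator at $g$ is nonpositive at some point of $G(v)$.

The case of equality in (A) follows from the strict case by a second passage to the limit.

**Lemma 11** *Let $G$ be a compact convex set with $\dim G\ge2$, and let $L=\operatorname{span}(G-G)$. There is a unit vector $\nu\in L$ with the following property: a convex subset of $G$ that meets $G(v)$ for every $v\in L$ with $\langle v,\nu\rangle\ge0$ also meets $\operatorname{rint}G$.*

**Proof:** Let $[y_1,y_2]$ be a diameter of $G$ and let $e=y_2-y_1$. Then $G(e)=\{y_2\}$ and $G(-e)=\{y_1\}$. Choose $z\in\operatorname{rint}G$ outside the line through $y_1$ and $y_2$. Let $\nu$ be the normalized component of $z-y_1$ orthogonal to $e$.

Suppose that a subset $E$ as in the statement misses $\operatorname{rint}G$. Then $E\subset G(b)$ for some $b\in L\setminus\{0\}$. Since $y_1,y_2\in E$, we have $b\perp e$ and $\langle b,z-y_1\rangle<0$, so $\langle b,\nu\rangle<0$. Thus $E$ meets $G(-b)$, which is disjoint from $G(b)$. This is a contradiction. □

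**Lemma 12** *$K$ is a convex body.*

**Proof:** Otherwise, take a unit vector $u$ orthogonal to $K-K$, so that $K(u)=K$. Take $\nu$ from Lemma 11 with $G=K$, and let $g$ be adapted to $(u,\nu)$. By (A), $Q_g$ meets $\operatorname{rint}K$.

Since $gD\cap u^\perp$ is a halfline and $\dim D\ge2$, we have $gD\not\subset u^\perp$. Hence $\dim Q_g\le\dim K<\dim F_g$. By Lemma 2(i), $Q_g=K(a)$ with $a\in g\Omega$. This face meets $\operatorname{rint}K$, so it equals $K$. Thus $a\perp\nu$, contrary to (8). □

**Lemma 13** *Let $G=K(u)$ have positive dimension. If $\dim G=1$, let $\nu$ be either unit vector parallel to $G$. Otherwise let $\nu$ be given by Lemma 11. If $g$ is adapted to $(u,\nu)$, then some separator at $g$ vanishes on $G$ and is nonpositive on $K$.*

**Proof:** It suffices to find a separator that vanishes on $G$. Indeed, its gradient is then orthogonal to $\nu$, so it lies in $g\Gamma$ by (8), and Lemma 2(iv) applies.

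Let $\dim G\ge2$. Choose $g_k\to g$ with $u\notin g_kN$. A limit of separators at the $g_k$ is a separator at $g$ that is nonpositive on $G$. It is nonnegative on $Q_g$, which meets $\operatorname{rint}G$ by (A). So it vanishes on $G$.

Let $\dim G=1$. Choose $g_k\to g$ adapted to pairs $(u,\nu_k)$ with $\nu_k\ne\pm\nu$. Each endpoint of $G$ equals $G(v)$ for some $v\perp u$ with $\langle v,\nu_k\rangle>0$, and also for some $v\perp u$ with $\langle v,\nu_k\rangle<0$. By (A) and (B), separators at $g_k$ vanish at both endpoints. Now pass to the limit. □

**Lemma 14** *$K$ has no face of dimension $n-1$, and it has a regular direction.*

**Proof:** Let $z$ be a smooth point with normal $u$, and suppose that $G=K(u)$ has positive dimension. Take $\nu$, $g$ and a separator as in Lemma 13. The gradient of this separator is a normal at $z$, so it equals $u$. By Lemma 2(v), $Q_g\subset G$. By Lemma 2(i), $Q_g=K(a)$ for some $a\in g\Omega$. Since $a\ne u$, the face $Q_g$ does not contain $z$, and therefore it misses $\operatorname{rint}G$.

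If $\dim G\ge2$, this contradicts (A) and the choice of $\nu$. In particular, $K$ has no face of dimension $n-1$, since the relative interior points of such a face are smooth.

If $\dim G=1$, then $Q_g$ is the endpoint $G(\nu)$, so every element of $g\Omega$ is a normal at that endpoint. Using $-\nu$, we see that the normals at the other endpoint also contain a copy of $\Omega$. Normal cones at distinct points have disjoint interiors, so only finitely many points have this property.

Thus, outside finitely many segments, every smooth point has a regular direction as its normal. Almost all boundary points are smooth, and the conclusion follows. □

**Proposition 15** *$K$ has a nonempty open set of regular directions.*

**Proof:** Let $u_*$ be a regular direction and let $x_*=x(u_*)$. We show that all directions near $u_*$ are regular.

*Step 1: $K(u)$ is a singleton for $u$ near $u_*$.* Otherwise, Lemmas 13 and 2(ii) give a rotation $g$ with $g\gamma=u_*$ and a separator at $g$ that is nonpositive on $K$. It vanishes at $x_*$ by Lemma 2(iii), so its gradient is $u_*$. By Lemma 2(v), $Q_g=\{x_*\}$. Then every element of $g\Omega$ is a normal at the smooth point $x_*$, which is absurd.

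In particular, all boundary points near $x_*$ are extreme. It remains to show that they are smooth.

*Step 2: a forbidden configuration.* Let $y$ be an extreme point, $Z$ its set of normals, and $w$ the normal at some smooth point. We claim that there are no rotations $g,\tilde g$ such that
$$Z\cap g\Omega\ne\emptyset,\qquad Z\not\subset\tilde gN,\qquad Z\cap gN\subset\tilde g\Omega,\qquad w\in g\Gamma\cap\tilde g\Gamma. \tag{9}$$

Suppose that there are. Since $Z$ is compact, the first three conditions are open in $(g,\tilde g)$. After a perturbation, we may replace the fourth by $w\in g\Omega\setminus\tilde gN$. Let $\ell$ and $\tilde\ell$ be separators at $g$ and $\tilde g$. The set $Z$ meets $g\Omega$ and $\tilde g\Omega$, and is contained in neither $gN$ nor $\tilde gN$. Hence $\ell(y)=\tilde\ell(y)=0$.

Near the smooth point with normal $w$, we have $\ell\ge0\ge\tilde\ell$ on $\operatorname{bd}K$. By Lemma 14, hyperplanes meet $\operatorname{bd}K$ in nowhere dense subsets. So the wedge $Y=\{\ell>0>\tilde\ell\}$ contains a point $z\in K$.

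Take $v\ne0$ orthogonal to the gradients of $\ell$ and $\tilde\ell$. For $0<\lambda\le1$, the line $y+\lambda(z-y)+\mathbb Rv$ lies in $Y$. It meets $K$ in a segment, possibly degenerate, with endpoints in $\operatorname{bd}K$. Since $y$ is extreme, one of the endpoints tends to $y$ along some sequence $\lambda\to0$. Normals at points of $Y\cap\operatorname{bd}K$ lie in the closed set $(S^{n-1}\cap gN)\setminus\tilde g\Omega$. Hence $Z$ meets this set, contrary to (9).

*Step 3: choice of a rotation.* Suppose that nonsmooth boundary points $y_k$ tend to $x_*$. Their sets of normals $Z_k$ shrink to $u_*$. Choose distinct $p_k,q_k\in Z_k$. We may assume that
$$(p_k-q_k)/\|p_k-q_k\|\to e,\qquad e\perp u_* .$$

Choose $\rho_0\in\,]0,\pi/2[$ such that $(\cos\rho)\gamma+(\sin\rho)\nu_\gamma\in\Omega$ for $0<\rho<\rho_0$. Some smooth point has a normal
$$w=(\cos\rho)u_*+(\sin\rho)t,\qquad 0<\rho<\rho_0,\quad t\in S^{n-1}\cap u_*^\perp,\quad t\ne\pm e .$$
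Indeed, otherwise all smooth points near $x_*$ would have their normals in $\operatorname{span}\{u_*,e\}$. The concave function whose graph is $\operatorname{bd}K$ near $x_*$ would then have zero derivative almost everywhere in a fixed direction, and $x_*$ would not be extreme. Interchanging $p_k$ and $q_k$ if necessary, we assume that $\langle t,e\rangle\ge0$.

The set $\{g:g\gamma=u_*,\ \langle g\nu_\gamma,e\rangle>0\}$ is connected. It contains a rotation with $w\in g\Omega$, obtained by perturbing one adapted to $(u_*,t)$. It also contains one with $w\notin gN$, obtained by making $g\nu_\gamma$ a positive multiple of $e-t$. So it contains a rotation $g_0$ with $w\in g_0\Gamma$. Put $\nu=g_0\nu_\gamma$, so that
$$\langle\nu,e\rangle>0. \tag{10}$$
Since $w\in g_0\Gamma$, we have $\nu\ne\pm t$. Thus $u_*$, $w$ and $\nu$ are linearly independent.

*Step 4: turning about $w$.* Choose a skew-symmetric matrix $\xi$ with $\xi w=0$ and $\langle\xi u_*,\nu\rangle<0$, and put $g_s=\exp(s\xi)g_0$. Then $w\in g_s\Gamma$ for all $s$.

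All inner unit normals of $g_0N$ at points near $u_*$ are close to $\nu$. So, near $u_*$, the curves $s\mapsto\exp(-s\xi)u$ can meet $g_0\Gamma$ only by crossing from the complement of $g_0N$ into $g_0\Omega$. Consequently there is $\delta>0$ such that each $u$ near $u_*$ has a number $\theta(u)\in\,]-\delta,\delta[$ for which, when $|s|\le\delta$,
$$u\in g_s\Omega,\ \ u\in g_s\Gamma,\ \ u\notin g_sN\quad\text{according as}\quad s>\theta(u),\ \ s=\theta(u),\ \ s<\theta(u).$$
Moreover, $\theta(u)\to0$ as $u\to u_*$.

Let $k$ be large. If $\theta$ took two values on $Z_k$, we could choose $s<\tilde s$ strictly between them, and $g_s,g_{\tilde s}$ would satisfy (9). Hence $Z_k\subset g_{s_k}\Gamma$ for some $s_k\to0$.

The arc from $p_k$ to $q_k$ lies in $Z_k$. An inner unit normal $\nu_k$ of $g_{s_k}N$ at its midpoint is orthogonal to both $p_k$ and $q_k$. Since $\nu_k\to\nu$, we get $\langle\nu,e\rangle=0$. This contradicts (10). □

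## 5 Characterizing balls via truncations

For halflines we use the following known result.

**Theorem 16** *(Blaschke–Marchaud; see [7] and [12].) Let $X\subset\mathbb R^m$, $m\ge3$, be a convex body. Suppose that for every line $L$ through the origin there is a hyperplane $H$ with $X+L=(X\cap H)+L$. Then $X$ is an ellipsoid.*

We can now answer question i).

**Theorem 17** *Let $n\ge3$, let $K\subset\mathbb R^n$ be a nonempty compact convex set, and let $D\ne\{0\}$ be a pointed closed convex cone. Then $K+gD$ has an MT-minimal component for every $g\in SO(n)$ if and only if one of the following holds:*

*(i) $\dim K\le1$.*

*(ii) $D$ is a halfline, and $K$ is two-dimensional or is an ellipsoid in its affine hull.*

*(iii) $D$ is a circular cone and $K$ is an $n$-dimensional Euclidean ball.*

**Proof:** We begin with the "if" part. Case (iii) follows from Lemma 3.

In case (i), if some $a\in g\Omega$ is orthogonal to $K-K$, then $Q_g=K=K(a)$. Otherwise, since $g\Omega$ is connected, $K(a)$ is the same endpoint of $K$ for all $a\in g\Omega$. In both situations $Q_g=F_g(a)$, which is a truncation of $F_g$.

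In case (ii), let $gD=\mathbb R_+d$. If $d$ is not parallel to $\operatorname{aff}K$, some $a\in g\Omega$ is orthogonal to $K-K$, and we conclude as before. Otherwise we work in $\operatorname{aff}K$. If $\dim K=2$, then $Q_g$ is cut off by the line through the vertices of the two unbounded edges of $F_g$. If $K$ is an ellipsoid, an affine map reduces the claim to the unit ball, for which $Q_g=F_g\cap\{\langle d,\cdot\rangle\le0\}$.

For the "only if" part, assume that all rotations are admissible.

Suppose first that $D$ is a halfline and $\dim K\ge3$. Given $d\neq0$ parallel to $\operatorname{aff}K$, take $g$ with $gD=\mathbb R_+d$. Let $\ell$ be as in Lemma 2(i), and let $H=\{\ell=0\}$. A point of $Q_g$ moving in the direction $d$ stays in $Q_g$ until it reaches $H$. Since $F_g=Q_g+\mathbb R_+d$, we get
$$K+\mathbb Rd=Q_g+\mathbb Rd=(K\cap H)+\mathbb Rd .$$
By Theorem 16, applied in $\operatorname{aff}K$, the set $K$ is an ellipsoid.

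It remains to treat the case $\dim D\ge2$ and $\dim K\ge2$. By Lemma 12 and Proposition 15, (H) holds with $O=SO(n)$. By Theorem 10, $D$ is circular. After a translation and a dilation of $K$, we also have $K(u)=\{u\}$ on a nonempty open subset of $S^{n-1}$. Let $V$ be the largest such open set.

For a fixed $\alpha\in\,]0,\pi/2[$, the sets $g\Gamma$ are the spheres
$$\Gamma_c=\{u\in S^{n-1}:\langle c,u\rangle=\cos\alpha\},\qquad c\in S^{n-1}.$$
If $\Gamma_c$ meets $V$, Lemma 2(iii) shows that the corresponding separator is $\langle c,\cdot\rangle-\cos\alpha$.

Let $v$ be a unit vector whose spherical distance from some point of $V$ lies in $]0,2\alpha[$. The centres $c\in\Gamma_v$ for which $\Gamma_c$ meets $V$ form a nonempty open subset of $\Gamma_v$. Approximating such a $c$ from both sides of $\Gamma_v$ and using the two sign conditions, we obtain $\langle c,y\rangle=\cos\alpha$ for all $y\in K(v)$. Since $\cos\alpha\ne0$, these centres span $\mathbb R^n$. Hence $K(v)=\{v\}$.

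The vectors $v$ just considered form an open set containing $\operatorname{cl}V$. So $V$ is both open and closed, $V=S^{n-1}$, and $K$ is the unit ball. □

The next result answers question ii) for smooth, strictly convex bodies and cones other than halflines.

**Theorem 18** *Let $K\subset\mathbb R^n$, $n\ge3$, be a smooth, strictly convex body, and let $D$ be a pointed closed convex cone with $\dim D\ge2$. For $g_0\in SO(n)$, the following statements are equivalent:*

*(i) $K+gD$ has an MT-minimal component for all $g$ near $g_0$.*

*(ii) $D$ is circular, and some neighbourhood in $\operatorname{bd}K$ of the rim at $g_0$ lies on a Euclidean sphere.*

*If $D$ is not circular, or if no nonempty open subset of $\operatorname{bd}K$ lies on a sphere, then the admissible rotations form a closed nowhere dense subset of $SO(n)$.*

**Proof:** If (i) holds, then (H) holds with $U=S^{n-1}$ and with $O$ a neighbourhood of $g_0$. The connected set $g_0\Gamma$ lies in one component of $W$, so Theorem 10 gives (ii).

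If (ii) holds, then $x(u)=z+ru$ for $u$ near $g_0\Gamma$. So the rim is hyperplanar for all $g$ near $g_0$, and Lemma 3 gives (i).

By Lemma 3 and the continuity of $x$, the set of admissible rotations is closed. The last statement follows. □

Given $c\in S^{n-1}$, the *$\alpha$-isophote* of $K$ in the direction $c$ is the set of boundary points having a normal at angle $\alpha$ from $c$. For $\alpha=\pi/2$ these sets are the shadow boundaries, and they are hyperplanar for every ellipsoid. Among smooth bodies, any other angle singles out the ball.

**Corollary 19** *Let $K\subset\mathbb R^n$, $n\ge3$, be a smooth convex body, and fix $\alpha\in\,]0,\pi[$ with $\alpha\ne\pi/2$. If every $\alpha$-isophote of $K$ lies in a hyperplane, then $K$ is a Euclidean ball.*

**Proof:** Replacing $c$ by $-c$, we may assume that $\alpha<\pi/2$. Choose $D$ so that $N$ is circular with half-angle $\alpha$. The rims are then the $\alpha$-isophotes. By Lemma 3 all rotations are admissible, and Theorem 17 applies. □

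Theorem 17 needs no smoothness. In Corollary 19 and Theorem 18, on the other hand, smoothness cannot be dropped.

**Example 20** *Let $K$ be an $n$-dimensional polytope. As $G$ ranges over its facets, the sets $\{u:K(u)\subset G\}$ form an open cover of $S^{n-1}$. If $2\alpha$ is smaller than a Lebesgue number of this cover, every $\alpha$-isophote lies in a facet, and hence in a hyperplane. Nevertheless, by Theorem 17, for every pointed $D\neq\{0\}$ some sum $K+gD$ has no MT-minimal component.*

**Example 21** *Let $D\neq\{0\}$ be any pointed closed convex cone. Take a smooth, strictly convex body $K_0$ and a cap $K=K_0\cap\{\ell\ge0\}$ with nonempty interior, such that all normals of $K_0$ at points of the cap lie in $\Omega$. For $g$ near the identity these normals lie in $g\Omega$, so $Q_g=K$. The last paragraph of the proof of Lemma 3 gives $Q_g=F_g\cap\{\ell\ge0\}$. Thus all rotations near the identity are admissible, although $D$ need not be circular and $\operatorname{bd}K$ need not have a spherical part.*

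*A strictly convex example is obtained by taking for $K_0$ a ball and replacing a sufficiently small cap $K$ by its union with its mirror image in $\{\ell=0\}$. This lens has the same sets $Q_g$ and $F_g$ as $K$ for $g$ near the identity, because the normals on the added open face lie in $-g\Omega$, and hence outside $gN$.*
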